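# Total dual integrality from cross-free families, without uncrossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrijver's framework for total dual integrality has two axioms. The first makes cross-free subsystems totally unimodular, and the second allows dual solutions to be uncrossed. We keep the first and ask whether uncrossing is needed. It is not. It suffices that each infeasible point within the variable bounds violates an even number of cross-free families, or that the cross-free families of its most violated constraints form a sufficiently connected complex. As consequences, Schrijver's rule may shrink some crossing pairs and take the union of others, and in the Edmonds–Giles theorem it is enough that a point violating two crossing sets violates their intersection or their union. We also give a polyhedron that meets our conditions but has no description, in the same variables, that can be uncrossed to totally unimodular subsystems by a linear potential.

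*Key words:* Total Dual Integrality, Cross-Free Family, Uncrossing, Submodular Flow, Euler Characteristic, Contractible Complex.

## 1. Introduction

A rational system $Ax\le b$ is *totally dual integral* (TDI) if the minimum in

$$\max\{wx\mid Ax\le b\}=\min\{yb\mid y\ge0,\ yA=w\}\tag{1}$$

is attained by an integer vector whenever $w$ is integer and the optimum is finite. If $b$ is integer too, the polyhedron is then integral [7].

Schrijver [17] unified the TDI theorems of Edmonds and Giles [7], Frank [9], Hoffman and Schwartz [10] and others. His inequalities are indexed by sets. Two crossing sets in the support of a dual solution are replaced by two others, and a lexicographic potential improves. An extremal optimal solution therefore has cross-free support, and total unimodularity finishes the proof.

If cross-free optimal solutions always exist, must an uncrossing rule lie behind them? We show that the answer is no, and we give two conditions that produce such solutions without a rule or a potential (Theorem 1). The second contains Schrijver's theorem and Hassin's extension of it [17]. To verify the conditions we prove that a weak closure property makes the complex of cross-free families contractible (Theorem 2). This gives weaker axioms for several classical models. It also expresses each Edmonds–Giles polyhedron as a signed sum of its cross-free relaxations. Theorem 3 shows that the conditions of Theorem 1 reach polyhedra outside Schrijver's framework.

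The tools for Theorem 1 are familiar elsewhere. The Euler characteristic is a classical route to Helly-type theorems [12], and covers of cones modulo 2 were studied by Firla and Ziegler [8]. The fixed point step is of the kind used in topological Hall and Helly theorems [1, 11]; versions for general complexes appear in [3, 18]. Collections containing one of $S\cap T$ and $S\cup T$ are the structurally submodular systems of Diestel, Erde and Weißauer [5]. For chains instead of cross-free families, Theorem 2 is the standard join-contraction of a poset [2]. We have not found Theorem 2, or these criteria for total dual integrality, in the literature. For the connection between TDI systems and regular subdivisions, see [15].

Subsets $S,T$ of $V$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$ are all nonempty. A collection without crossing pairs is *cross-free*. The cross-free subcollections of $\mathscr D$ form a simplicial complex $\Delta(\mathscr D)$. A complex is *$k$-connected* if it is nonempty and every map into it from a sphere of dimension at most $k$ extends to the ball. The sign $\subset$ denotes proper inclusion.

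## 2. Total dual integrality from violated sets

Fix a collection $\mathscr C$ of subsets of a finite set $V$, functions $f:\mathscr C\to\mathbb Q$ and $h:\mathscr C\to\{0,\pm1\}^n$, and bounds $b,c\in(\mathbb Q\cup\{\pm\infty\})^n$. Schrijver's first axiom is the following.

> **(2)** Whenever $S,U\in\mathscr C$ and $h(S)_j$, $h(U)_j$ are both nonzero:
>
> (a) these entries are equal if $S\subseteq U$;
>
> (b) they are opposite if $S\cap U=\emptyset$ or $S\cup U=V$;
>
> (c) $h(T)_j\ne0$ for each $T\in\mathscr C$ with $S\subseteq T\subseteq U$, or $S\subseteq T\subseteq V\setminus U$, or $S\subseteq V\setminus T\subseteq U$, or $V\setminus S\subseteq T\subseteq U$.

We use it only through a fact proved in [17, Section 2]: under (2), the rows $h(S)$ of any cross-free subcollection form a totally unimodular matrix. Consider the system

$$b\le x\le c,\qquad h(S)x\le f(S)\quad(S\in\mathscr C).\tag{3}$$

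Write $B=\{x\mid b\le x\le c\}$ and $v_x(S)=h(S)x-f(S)$. For $\mathscr F\subseteq\mathscr C$, let $P(\mathscr F)$ consist of those $x\in B$ with $v_x(S)\le0$ for all $S\in\mathscr F$. Put $P=P(\mathscr C)$.

For $x\in B$ and a positive function $u$ on $\mathscr C$, the *violated* and the *most violated* sets are

$$\mathscr C^+(x)=\{S\mid v_x(S)>0\},\qquad \mathscr C^u(x)=\{S\mid v_x(S)/u(S)\text{ is maximum}\}.\tag{4}$$

Our two conditions are:

> **(5)** For each $x\in B\setminus P$, the number of cross-free subcollections of $\mathscr C^+(x)$, the empty one included, is even.
>
> **(6)** There is a positive $u$ such that $\Delta(\mathscr C^u(x))$ is $(n-2)$-connected for each $x\in B\setminus P$.

**Theorem 1.** *If (2) holds together with (5) or (6), then (3) is TDI. Moreover, each integer objective with finite optimum has an integer optimal dual solution with cross-free support.*

Say that a nonempty collection $\mathscr D$ has the *corner property* if either $\mathscr D$ or the collection of its complements satisfies:

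> **(7)** If $S$ is an inclusion-minimal member and $T$ is a member crossing $S$, then $S\cup T$ is a member.

This holds, for instance, if $\mathscr D$ contains $S\cap T$ or $S\cup T$ for all crossing $S,T\in\mathscr D$.

**Theorem 2.** *If $\mathscr D$ has the corner property, then $\Delta(\mathscr D)$ is contractible.*

In a contractible complex the faces of even and of odd cardinality are equal in number, counting the empty face. Hence:

**Corollary 1.** *Assume (2). If $\mathscr C^+(x)$ has the corner property for all $x\in B\setminus P$, then (3) is TDI. The same holds with $\mathscr C^u(x)$ in place of $\mathscr C^+(x)$, for a fixed positive $u$.*

Let $[X]$ denote the indicator function of a set $X\subseteq\mathbb R^n$.

**Corollary 2.** *If $\mathscr C^+(x)$ has the corner property for all $x\in B\setminus P$, then*

$$[P]=\sum_{\mathscr F}m(\mathscr F)\,[P(\mathscr F)],\qquad m(\mathscr F):=\sum_{\mathscr G\supseteq\mathscr F}(-1)^{|\mathscr G\setminus\mathscr F|},\tag{8}$$

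*where $\mathscr F$ and $\mathscr G$ range over the cross-free subcollections of $\mathscr C$.*

**Proof of Theorem 1.** Let $w$ be integer, and let $\mu=\max\{wx\mid x\in P\}$ be finite. It suffices to find a cross-free $\mathscr F$ with $\max\{wx\mid x\in P(\mathscr F)\}=\mu$. The system defining $P(\mathscr F)$ is totally unimodular, so it has an integer optimal dual solution, and this solution is optimal for (3) as well.

Suppose there is no such $\mathscr F$. For each cross-free $\mathscr F$, the convex set $P(\mathscr F)$ then contains a point of value $\mu$ and a point of larger value. So for some $\varepsilon>0$, each of these sets contains a point $q_{\mathscr F}$ of value $\mu+\varepsilon$. The convex hull $Q$ of the $q_{\mathscr F}$ is a polytope of dimension at most $n-1$, contained in $B\setminus P$.

*Case 1: (5) holds.* For $x\in B$ we have

$$\sum_{\mathscr G\subseteq\mathscr C^+(x)}(-1)^{|\mathscr G|}
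=\sum_{\mathscr G}\prod_{S\in\mathscr G}\big([P(\{S\})](x)-1\big)
=\sum_{\mathscr F}m(\mathscr F)\,[P(\mathscr F)](x),\tag{9}$$

where all sums are over cross-free collections. Call this number $e(x)$. By (5), it is even on $Q$.

Triangulate $Q$ so that every $Q\cap P(\mathscr F)$ is a subcomplex. Then $e$ has a constant value $e(\tau)$ on the relative interior of each nonempty simplex $\tau$. For cross-free $\mathscr F$, the polytope $Q\cap P(\mathscr F)$ is nonempty, so its Euler characteristic is 1. Therefore

$$\sum_\tau(-1)^{\dim\tau}e(\tau)=\sum_{\mathscr F}m(\mathscr F)=\sum_{\mathscr G}\sum_{\mathscr F\subseteq\mathscr G}(-1)^{|\mathscr G\setminus\mathscr F|}=1,$$

as only $\mathscr G=\emptyset$ contributes. But the left side is even, a contradiction.

*Case 2: (6) holds.* Put $g_S(x)=v_x(S)/u(S)$. By compactness, $\max_S g_S\ge\delta$ on $Q$ for some $\delta>0$. Triangulate $Q$ so that $\mathscr C^u(x)$ has a constant value $\mathscr M(\tau)$ on the relative interior of each simplex $\tau$, and so that each $g_S$ varies by less than $\delta$ on each simplex. If $\tau'$ is a face of $\tau$, then $\mathscr M(\tau')\supseteq\mathscr M(\tau)$, and every set in $\mathscr M(\tau')$ is violated at every point of $\tau$.

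A simplex of the barycentric subdivision is a chain $\tau_0\subset\dots\subset\tau_k$, with $k\le n-1$. Assign to it the complex $\Delta(\mathscr M(\tau_0))$. This complex is $(n-2)$-connected and contains the complexes assigned to the faces of the simplex. By induction on dimension, there is a continuous map $\varphi:Q\to\Delta(\mathscr C)$ sending each simplex into its assigned complex. Thus $x$ violates *every* set in the support of $\varphi(x)$.

Define $\psi:\Delta(\mathscr C)\to Q$ by sending the barycentre of each nonempty face $\mathscr F$ to $q_{\mathscr F}$, and extending linearly over the barycentric subdivision. Suppose $y$ lies in the relative interior of the simplex $\mathscr F_0\subset\dots\subset\mathscr F_k$. Then $y$ has support $\mathscr F_k$, and $\psi(y)\in P(\mathscr F_0)$. Thus $\psi(y)$ satisfies the inequality of *some* set in the support of $y$.

So $\psi\circ\varphi:Q\to Q$ has no fixed point, contradicting Brouwer's theorem. □

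**Proof of Theorem 2.** We use two standard facts [2]. Deleting a vertex whose link is contractible preserves homotopy type, and a join is contractible if one of its factors is.

Complementing a set does not change which sets it crosses. So we may assume that $\mathscr D$ satisfies (7). Call $A\in\mathscr D$ *absorbing* if $A\cup T\in\mathscr D$ for every $T\in\mathscr D$ crossing $A$. Minimal members are absorbing, and the case $\mathscr D=\{V\}$ is trivial. It therefore suffices to prove the following for every collection $\mathscr D$ and every $r\in V$:

> **(10)** If some member of $\mathscr D$ avoids $r$, and each member avoiding $r$ contains an absorbing member, then $\Delta(\mathscr D)$ is contractible.

We use induction on $|\mathscr D|$. We may assume $\emptyset,V\notin\mathscr D$, since otherwise the complex is a cone. Let $A$ be an inclusion-maximal absorbing member.

No absorbing member $A'$ crosses $A$. Otherwise $A\cup A'\in\mathscr D$, and we show that this larger set is absorbing. Let $T\in\mathscr D$ cross it, so that $T\cup A\cup A'\ne V$. Then $T$ meets one of the two sets, say $A$; the other case is symmetric. The sets $T$ and $A$ cross or are nested, so $T\cup A\in\mathscr D$. This set meets $A'$, and in the same way $T\cup A\cup A'\in\mathscr D$.

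For $T\in\mathscr D$, let $\widetilde T$ be whichever of $T$ and $V\setminus T$ avoids $r$. Members $T,U$ do not cross exactly when $\widetilde T,\widetilde U$ are nested or disjoint. Delete the members crossing $A$ one at a time, in order of nondecreasing $|\widetilde T|$. What remains is a cone with apex $A$. So it is enough to show that each $T$ has a contractible link when it is deleted.

If $V\setminus T$ is still present, the link is a cone with that apex. Assume it is not, and put $X=\widetilde T$. For $Y\subseteq X$ let

$$\mathscr D_Y=\{U\in\mathscr D\mid\widetilde U\subseteq Y\}.$$

Since $X$ crosses $A$, a subset of $X$ that does not cross $A$ lies in $X\cap A$ or in $X\setminus A$. By the order of deletion, the remaining members $U$ with $\widetilde U\subset X$ are therefore exactly those of $\mathscr D_{X\cap A}$ and $\mathscr D_{X\setminus A}$. For every other vertex $U$ of the link, $\widetilde U$ contains $X$ or is disjoint from $X$. Hence the link is the join of $\Delta(\mathscr D_{X\cap A})$, $\Delta(\mathscr D_{X\setminus A})$ and a third complex. We find a contractible factor.

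If $r\in T$, then $U=A\cup T$ belongs to $\mathscr D$, and $\widetilde U=X\setminus A$. So $\Delta(\mathscr D_{X\setminus A})$ is a cone with apex $U$.

If $r\notin T$, then $T=X$ contains an absorbing member $A'$. As $A'$ does not cross $A$, it lies in $Y$, where $Y$ is one of $X\cap A$ and $X\setminus A$. Thus $\mathscr D_Y$ has a member avoiding $r$. Every such member is a subset of $Y$, and contains an absorbing member $A''$ of $\mathscr D$. This $A''$ is also absorbing in $\mathscr D_Y$: each $U\in\mathscr D_Y$ either lies in $Y$ or contains $V\setminus Y$, and the same is then true of $A''\cup U$. Since $T\notin\mathscr D_Y$, induction shows that $\Delta(\mathscr D_Y)$ is contractible. □

**Proof of Corollary 2.** The left side of (9) equals 1 on $P$. By Theorem 2 it equals 0 on $B\setminus P$. Both sides of (8) vanish outside $B$. □

**Remark.** In the setting of Corollary 2, the complex $\Delta(\mathscr C)$ is an *abstract tube* in the sense of Naiman and Wynn [13], and (9) is the associated inclusion–exclusion formula. Tubes built from chains are treated by Dohmen [6]. Derksen and Fink [4] expand polymatroid base polytopes over chains in a way comparable to (8).

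## 3. Applications

We assume (2) in this section, except in IV, where it is verified.

I. *The theorems of Schrijver and Hassin.* Hassin's condition [17, (3′)] asks for an ordering of $\mathscr C$ with the following property. For each ordered crossing pair $S,T$ there are $S',T'\in\mathscr C$, with $S'$ earlier than $S$, such that

$$v_x(S)+v_x(T)\le v_x(S')+v_x(T')\qquad(x\in B).\tag{11}$$

Schrijver's second axiom is the case $S'\subset S$.

Take $u\equiv1$. If $S,T\in\mathscr C^u(x)$, then (11) forces $S'\in\mathscr C^u(x)$. So the earliest member of $\mathscr C^u(x)$ crosses no other member. The complex is a cone, and (6) holds.

II. *Uncrossing in both directions.* Suppose that for each ordered crossing pair $S,T$ there are $S',T'\in\mathscr C$ satisfying (11), with

$$S'\subset S\quad\text{or}\quad S'=S\cup T.\tag{12}$$

Then (3) is TDI. Indeed, the argument in I shows that $\mathscr C^u(x)$ satisfies (7) for $u\equiv1$.

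The alternative in (12) may depend on the pair, and $T'$ is unrestricted, so the replacements need not make progress. For a small illustration, take $V=\{0,\dots,5\}$ and $f\equiv0$, and write sets as strings:

$$h(01)=h(0124)=(1,1,0),\qquad h(02)=h(0123)=(1,0,0),$$
$$h(012)=(1,1,-1),\qquad h(013)=(1,0,1).$$

Condition (2) holds. The five crossing pairs have the following replacements, with $S'$ listed first:

$$01,02\to012,013;\qquad 012,013\to01,02;\qquad 013,02\to0123,013;$$
$$013,0124\to01,013;\qquad 0123,0124\to012,013.$$

The first two undo each other. Moreover, every set crosses another, so no ordering of these sets satisfies Hassin's condition.

III. *An ordinal Edmonds–Giles theorem.* Suppose that

> **(13)** each $x\in B$ that violates two crossing sets $S,T\in\mathscr C$ also violates a member of $\mathscr C$ equal to $S\cap T$ or $S\cup T$.

By Corollaries 1 and 2, system (3) is TDI and (8) holds. For example, it suffices that each crossing pair satisfies on $B$ an inequality

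$$\alpha v_x(S)+\beta v_x(T)\le\gamma v_x(S\cap T)+\delta v_x(S\cup T),$$

with nonnegative coefficients depending on the pair, and $\alpha+\beta>0$. A set on the right with coefficient zero need not belong to $\mathscr C$.

With all coefficients equal to 1, this covers submodular flows [7] and kernel systems [9]. For these, (8) says more than total dual integrality. If $B$ is bounded, the volume and the number of integer points of $P$ are signed sums of those of totally unimodular systems, with coefficients depending only on $\mathscr C$.

IV. *Lattice polyhedra* (cf. [10]). Let the inequalities be indexed by a finite lattice $L$. Assume that along each chain the nonzero entries of each column are consecutive and of one sign. Suppose that each $x\in B$ violating two incomparable elements $a,a'$ also violates $a\wedge a'$ or $a\vee a'$. Then the system is TDI, and (8) holds with sums over chains.

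To see this, represent each element by its principal ideal in $V=L\cup\{\infty\}$. No two ideals are disjoint or cover $V$. So (2) holds, and two ideals cross exactly when they are incomparable. If $a$ is a maximal violated element and $a'$ is violated and incomparable with it, then $a\wedge a'$ is violated. Its ideal is the intersection of the two ideals. Hence the complements of the violated sets satisfy (7).

V. *A condition on tight sets.* Suppose some $x^0\in B$ has $v_{x^0}(S)<0$ for all $S\in\mathscr C$. Suppose also that, for each $y\in P$, the collection $\{S\mid v_y(S)=0\}$ is empty or has the corner property. Then (3) is TDI.

Indeed, take $u(S)=-v_{x^0}(S)$. For $x\in B\setminus P$, the members of $\mathscr C^u(x)$ are precisely the sets tight at the point where the segment from $x^0$ to $x$ leaves $P$. So Corollary 1 applies.

For example, consider an Edmonds–Giles system having such a point $x^0$. Let $\mathscr D\subseteq\mathscr C$ contain $S\cap T$ or $S\cup T$ for all crossing $S,T\in\mathscr D$. If $P(\mathscr D)=P$, then the subsystem indexed by $\mathscr D$ is itself TDI. For if $S$ and $T$ are tight at a point of $P$, so are both $S\cap T$ and $S\cup T$.

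## 4. Some final remarks

**A polyhedron that cannot be uncrossed.** Say that a system (3) *can be uncrossed* if there is a potential $p:\mathscr C\to\mathbb R_+$ such that, for each crossing pair $S,T$, some $\lambda:\mathscr C\to\mathbb R_+$ satisfies

$$v_x(S)+v_x(T)\le\sum_U\lambda(U)v_x(U)\quad(x\in B),\qquad \sum_U\lambda(U)p(U)<p(S)+p(T).\tag{14}$$

This includes the usual argument with $p(S)=|S|\,|V\setminus S|$; see [16, Chapter 60]. It also includes the conditions of Schrijver and Hassin, by giving the $i$th set potential $1-3^{-i}$.

Let $V=\{0,\dots,7\}$. Consider the system consisting of the bound $x_2\ge0$ and the inequalities $a_ix\le0$ below, each indexed by the sets shown.

$$\begin{array}{c|l|l}
i&a_ix&\text{sets}\\\hline
1&x_1+x_2+x_3+x_4&0125,\ 01235\\
2&x_1+x_2+x_5&01,\ 01234\\
3&x_1+x_2+x_3+x_5&012,\ 0123\\
4&x_1+x_2+x_4&015,\ 012345\\
5&x_1+x_3+x_5+x_6&03\\
6&x_1+x_3+x_4-x_6&01256
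\end{array}\tag{15}$$

**Theorem 3.** *System (15) satisfies (2), (5) and (6). Its polyhedron is not determined by any system (3) in the same six variables that can be uncrossed and whose cross-free subcollections have totally unimodular matrices.*

The competing system may use other sets, other bounds and redundant inequalities, and it need not satisfy (2). The idea of forcing incompatible inequalities on a potential goes back at least to Ohsugi and Hibi [14].

**Proof.** All the sets contain 0 and avoid 7, so only nested sets matter in (2). Column 1 is constant. Columns 2 to 5 are nonzero, respectively, on the sets that

- contain 1 and avoid 6,
- meet $\{2,3\}$ and avoid 4,
- contain 5,
- avoid 5.

Each of these classes contains every set of $\mathscr C$ lying between two of its members. Column 6 is nonzero only on two crossing sets. So (2) holds.

Let $x\in B\setminus P$. Let $I$ index the violated inequalities, or the most violated ones for $u\equiv1$, and put $J=I\cap\{1,2,3,4\}$. We have

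$$a_1+a_2=a_3+a_4,\qquad (a_5+a_6)x=(a_1+a_3)x-2x_2.$$

Hence $J$ is neither $\{1,2\}$ nor $\{3,4\}$, and $I\ne\{5,6\}$. If $J=\emptyset$, the complex is thus a point.

Suppose $J\ne\emptyset$. The link of $03$, if this set is present, has its vertices among $0123$, $01234$, $01235$, $012345$. It is a cone because $J\ne\{1,2\}$. The link of $01256$ has its vertices among $01$, $012$, $015$, $0125$, and is a cone because $J\ne\{3,4\}$. So both sets may be deleted. The rest is a cone. Its apex is $01$ if $2\in J$, and $012345$ if $4\in J$. Failing these it is $012$ if $3\in J$, and $0125$ otherwise. The complex is therefore contractible, which proves (5) and (6).

Now suppose that a system as in the statement determines the same polyhedron, with potential $p$. Call an optimal dual solution *cheapest* if its multipliers $z$ minimize $\sum_S z(S)p(S)$. Every cheapest solution has cross-free support. Otherwise we could decrease $z(S)$ and $z(T)$ by a small $\varepsilon>0$ and add $\varepsilon\lambda$. By the first inequality of (14) and linear programming duality, the multipliers of the bounds can be adjusted to preserve optimality. By the second, the potential falls.

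At $x^*=(-1,1,0,0,0,1)$, exactly inequalities 1 to 5 of (15) are tight. So the objectives maximized at $x^*$ form the cone $K$ generated by $a_1,\dots,a_5$. For an objective in $K$, every inequality used by an optimal dual solution is tight at $x^*$. Its row therefore lies in $K$, and its right-hand side is 0.

A nonzero $\{0,\pm1\}$-vector in $K$ has first coordinate 1, so it is a convex combination of $a_1,\dots,a_5$. These are vertices of a unit cube, and the vector must be one of them. In particular, no bound is used. Taking $a_i$ as the objective shows that $a_ix\le0$ occurs in the system. Let $p_i$ be the least potential of a set indexing it.

For the objective $a_1+a_2+a_5$, an optimal dual solution gives $a_1,\dots,a_5$ total weights $t,t,1-t,1-t,1$, for some $t\in[0,1]$. If $p_1+p_2\le p_3+p_4$, some cheapest solution has $t=1$. This is impossible, since $a_1,a_2,a_5$ have determinant $-2$ in columns $2,3,5$. Hence

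$$p_1+p_2>p_3+p_4.$$

Repeat the argument at $(-1,1,0,0,0,-1)$, with objective $a_3+a_4+a_6$. The rows $a_3,a_4,a_6$ have determinant $-2$ in columns $2,3,4$. This gives $p_3+p_4>p_1+p_2$, a contradiction. □

**Sharpness.** For $n\ge2$ consider the system, without bounds,

$$x_1+x_i\le1,\qquad x_1-x_i\le0\qquad(i=2,\dots,n).\tag{16}$$

Put $V=\{0,1,\pm2,\dots,\pm n\}$ and $W_i=\{0\}\cup\{\pm j\mid2\le j<i\}$. Index the $i$th pair by $W_i\cup\{i\}$ and $W_i\cup\{-i\}$. These are the only crossing pairs, and (2) holds. The system is not TDI, as $(\frac12,\dots,\frac12)$ is a vertex.

The values of $v_x$ on each pair add up to $2x_1-1$. So for $u\equiv1$, the complex $\Delta(\mathscr C^u(x))$ is a simplex or a sphere of dimension $n-2$. Thus $n-2$ cannot be lowered to $n-3$ in (6). For $n=3$, either pair may replace the other in (11). Thus $S'=S\cup T$ cannot be weakened to $S'\supseteq S\cup T$ in (12).

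**A correction.** Formula (31) of [17] proposes replacing $S',T'$ in (11) by any number of sets $S_1,\dots,S_k$ with $S_1\subset S$. This needs a further hypothesis. Add to (16) the set $\emptyset$, with the inequality $0\le0$. Then $S_1=\emptyset$, $S_2=S$, $S_3=T$ is such a replacement, yet the system is not TDI. The proposal is valid if a point $x^0$ as in V exists, because a minimal tight set then crosses no tight set.

**Further questions.** Schrijver asked how essential it is that $\mathscr C$ consists of sets. For Theorem 1, neither sets nor an order are needed. Its proof applies to any simplicial complex on the inequalities whose faces give totally unimodular matrices.

Theorem 3 separates conditions (5) and (6) from uncrossing. We do not know whether the pairwise conditions in II and III already yield polyhedra outside Schrijver's framework. We also leave open whether the cross-free solutions they guarantee can be found in polynomial time.
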